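\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Berry--Esseen bounds for stationary martingales at almost all sample sizes, with an application to linear regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For martingale differences with constant conditional variance and bounded $p$-th moments, the Kolmogorov distance $\Delta_n$ to the normal law can be as large as $n^{-(p-2)/(2p-2)}$. We prove that for a stationary sequence such sample sizes are exceptional. If $p>3$, then $\sum_{n\le N}\Delta_n=O(\sqrt N)$, as in the independent case. Neither mixing nor ergodicity is assumed. Two ergodic examples show that the averaging over $n$ cannot be dropped and that $p=3$ is not enough. The bound extends to stationary sequences under conditions on the first two conditional moments of their sums, and to least-squares estimators with predictable regressors.
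\end{abstract}

\begin{keyword}
Martingales; Stationary sequences; Berry--Esseen bounds; Concentration functions; Linear regressions
\MSC Primary 60G42, 60F05, 60G10; Secondary 60E15, 62J05.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $(\xi_i)_{i\ge1}$ be centered random variables of variance one, and let $\Phi$ be the standard normal distribution function. Write $S_n=\xi_1+\dots+\xi_n$ and
\[
\Delta_n=\sup_{x\in\mathbf R}\big|\PP(S_n\le x\sqrt n)-\Phi(x)\big|.
\]
For independent and identically distributed (i.i.d.)\ variables, the Berry--Esseen theorem in its truncated form (see Petrov \cite[Chapter V]{P75}) gives
\begin{equation}\label{iid}
\Delta_n\le C\,\E\big[\xi_1^2\min\{1,|\xi_1|/\sqrt n\}\big].
\end{equation}
Three moments thus yield the rate $n^{-1/2}$, which is attained by the simple random walk.

The situation is different for martingale differences $(\xi_i,\F_i)$, even when
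\begin{equation}\label{cv}
\E[\xi_i^2|\F_{i-1}]=1\quad\text{a.s.\ for all } i.
\end{equation}
Suppose that (\ref{cv}) holds and $\sup_i\E|\xi_i|^p<\infty$. The bounds of Heyde and Brown \cite{HB70} and Haeusler and Joos \cite{HJ88} then have order $n^{-(p-2)/(2p+2)}$. For $p=3$ the exact rate is $n^{-1/4}$; see Bolthausen \cite{B82}. Dedecker, Merlev\`ede and Rio \cite{DMR22} found the exact rate $n^{-(p-2)/(2p-2)}$ for $2<p<3$, and proved a lower bound of this order for every $p>2$. So no number of moments restores the independent rate. Even for bounded differences the exact rate is $n^{-1/2}\log n$ \cite{B82}; see also El Machkouri and Ouchti \cite{EO07}.

The same gap appears in the paper of Fan \cite{F15}, which is our starting point. Under conditional moment assumptions, his deviation inequalities for martingales have the rates of the independent case, but his normal approximations do not. His bound for the least-squares estimator \cite[Theorem 3.6]{F15} has order $n^{-(p-2)/(2p+2)}$ at best, and for stationary differences he uses the rate $n^{-1/4}$ of Ouchti \cite{O05}. The lower bounds above come from non-stationary arrays built for one value of $n$, so one may ask whether stationarity closes the gap. For large deviations, Lesigne and Voln\'y \cite{LV01} showed that it does not improve the exponents.

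We show that for normal approximation it does, at almost all sample sizes. For every stationary sequence of martingale differences satisfying (\ref{cv}), and every $p>3$,
\begin{equation}\label{head}
\frac1N\sum_{n=1}^N\Delta_n\le C_p\,\frac{(\E|\xi_1|^p)^{1/(p-2)}}{\sqrt N},\qquad N\ge1.
\end{equation}
Both restrictions in (\ref{head}) are necessary. Along a subsequence, a stationary ergodic sequence can be essentially as bad as the arrays of \cite{B82,DMR22}. With only three moments, the average in (\ref{head}) need not be $O(N^{-1/2})$.

Earlier results of order $n^{-1/2}$ for stationary sequences, such as those of Rio \cite{R96} and Jirak \cite{J16}, hold for every $n$ but require a quantitative decay of dependence. Dedecker and Rio \cite{DR08} treated the $L^1$ distance under projective conditions. Closest in spirit to (\ref{head}) are the bounds for sums with random weights, due to Klartag and Sodin \cite{KS12}, Bobkov, Chistyakov and G\"otze \cite{BCG20} and, for martingales, Dedecker, Merlev\`ede and Peligrad \cite{DMP24}. There the average is taken over the weights. In (\ref{head}) the sums are the ordinary ones.

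The reason for (\ref{head}) is as follows. To spoil the normal approximation, a martingale must change its conditional law when the partial sum is near a prescribed level. A stationary martingale does not know where the summation began. It can aim at one lag, but not at most lags at once. In the proof we apply Lindeberg's replacement, as in \cite{B82}, and use stationarity to move all the errors to one instant. Their sum over $n$ is then a functional of the path before that instant, to which we apply the replacement a second time. This leaves a martingale, where cancellation occurs, and a term bilinear in the errors. We control the latter by a concentration inequality that treats the two ends of the summation interval symmetrically (Lemma \ref{lconc}).

Section \ref{sec2} contains the main statements and Section \ref{sec3} the application to linear regressions. Sections \ref{sec4}--\ref{sec7} contain the proofs.

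\section{Main results}\label{sec2}

Let $T$ be an invertible, bimeasurable, measure-preserving transformation of $(\Omega,\F,\PP)$. Let $\F_0\subseteq T^{-1}\F_0$ be a sub-$\sigma$-field, and put $\F_i=T^{-i}\F_0$ and $\E_i=\E[\,\cdot\,|\F_i]$. A stationary sequence is one of the form $Y_i=Y_0\circ T^i$, $i\in\mathbf Z$. It is a sequence of martingale differences if $Y_0$ is $\F_0$-measurable and $\E_0Y_1=0$. Every strictly stationary martingale difference sequence has a version of this form.

Our main theorem says that (\ref{iid}) remains true on average, with any exponent $s>1$ in place of the exponent $1$.

\begin{theorem}\label{th1}
Let $(\xi_i)$ be a stationary sequence of martingale differences satisfying (\ref{cv}). For every $s>1$ there is a constant $C_s$, depending only on $s$, such that for all $N\ge1$,
\begin{equation}\label{main}
\frac1N\sum_{n=1}^N\Delta_n\le C_s\Big(\E\big[\xi_1^2\min\{1,|\xi_1|/\sqrt N\}^s\big]\Big)^{1/s}.
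\end{equation}
\end{theorem}

\begin{corollary}\label{co1}
Assume in addition that $\E|\xi_1|^p<\infty$.

(i) If $p>3$, then (\ref{head}) holds. Consequently, for any sequence $\omega_n\to\infty$, we have $\Delta_n\le\omega_n/\sqrt n$ for all $n$ outside a set of density zero.

(ii) If $2<p\le3$, then $N^{-1}\sum_{n\le N}\Delta_n=O(N^{-(p-2)/2+\epsilon})$ for every $\epsilon>0$.
\end{corollary}

For (i), take $s=p-2$ in (\ref{main}) and apply Markov's inequality to the numbers $\sqrt n\Delta_n$, $n\le N$. For (ii), use $\min\{1,v\}^s\le v^{p-2}$ with $s$ close to $1$. The exponent in (ii) is, up to $\epsilon$, that of the i.i.d.\ case.

With more moments, we can relax both (\ref{cv}) and the martingale property. We have not tried to optimize the exponents $16$ and $8$ below.

\begin{theorem}\label{th2}
Let $(X_i)$ be a stationary sequence with $X_0\in L^{16}(\F_0)$, and put $W_n=X_1+\dots+X_n$. Assume that for some $\sigma>0$,
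\begin{equation}\label{proj}
\sup_n\|\E_0W_n\|_{16}<\infty\qquad\text{and}\qquad\sup_n\|\E_0[W_n^2]-n\sigma^2\|_8<\infty.
\end{equation}
Then
\[
\frac1N\sum_{n=1}^N\sup_x\big|\PP(W_n\le x\sigma\sqrt n)-\Phi(x)\big|=O\Big(\frac1{\sqrt N}\Big),\qquad N\to\infty.
\]
\end{theorem}

The last theorem of this section shows that the form of these results cannot be improved.

\begin{theorem}\label{th3}
(i) Let $p>2$, and let $c_n>0$ tend to zero. There is a stationary ergodic sequence of martingale differences satisfying (\ref{cv}) and $\E|\xi_1|^p<\infty$, such that
\[
\limsup_{n\to\infty}\ c_n^{-1}\,n^{(p-2)/(2p-2)}\,\Delta_n=\infty.
\]

(ii) There is a stationary ergodic sequence of martingale differences satisfying (\ref{cv}) and $\E|\xi_1|^3<\infty$, such that
\[
\limsup_{N\to\infty}\ \frac1{\sqrt N}\sum_{n=1}^N\Delta_n=\infty.
\]
\end{theorem}

By (i), exceptional sample sizes occur for every finite $p$. Moreover, the rates of \cite{B82,DMR22} for $2<p\le3$, including $n^{-1/4}$, remain optimal for stationary ergodic sequences if they are required for every $n$. By (ii), Theorem \ref{th1} is false for $s=1$. Hence a moment of order $p$ guarantees the averaged rate $N^{-1/2}$ if and only if $p>3$.

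\section{Application to linear regressions}\label{sec3}

Consider the model $X_k=\theta\phi_k+\varepsilon_k$ and the least-squares estimator
\[
\theta_n=\frac1{V_n}\sum_{k=1}^n\phi_kX_k,\qquad V_n=\sum_{k=1}^n\phi_k^2,
\]
with $\theta_n=0$ if $V_n=0$. Let $(\varepsilon_k)$ be a stationary sequence of martingale differences with $\E_{k-1}\varepsilon_k^2=\sigma^2>0$. Let $(\phi_k)$ be stationary, with $\phi_k$ being $\F_{k-1}$-measurable. The regressors may therefore depend on the past noise.

\begin{theorem}\label{th4}
Assume that $\phi_1\varepsilon_1\in L^{16}$ and that $\sup_n\|\E_0V_n-n\tau^2\|_8<\infty$ for some $\tau>0$. Then
\begin{equation}\label{reg}
\frac1N\sum_{n=1}^N\sup_x\Big|\PP\Big((\theta_n-\theta)\sqrt{V_n}\le x\sigma\Big)-\Phi(x)\Big|=O\Big(\frac1{\sqrt N}\Big),\qquad N\to\infty.
\end{equation}
\end{theorem}

As an example, take the stationary autoregression $\phi_k=X_{k-1}$ with $|\theta|<1$. With $\tau^2=\sigma^2/(1-\theta^2)$, we have $\E_0X_k^2-\tau^2=\theta^{2k}(X_0^2-\tau^2)$. So (\ref{reg}) holds for every such noise in $L^{32}$, however its higher conditional moments depend on the past. In the location model $\phi_k=1$, Corollary \ref{co1} gives (\ref{reg}) under any moment of order $p>3$. For $p=4$, the bound of \cite[Theorem 3.6]{F15} has order $n^{-1/5}$ in this model.

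\section{Proof of Theorem \ref{th1}}\label{sec4}

We prove the lemmas of this section in two cases at once. Case A gives Theorem \ref{th1}, and Case B will give Theorems \ref{th2} and \ref{th4}. Fix $N\ge1$. In both cases $(\xi_i)$ is a stationary sequence of martingale differences, $h_0$ is $\F_0$-measurable, and
\begin{equation}\label{h}
\E_0[\xi_1^2+h_1-h_0]=1.
\end{equation}

\medskip\noindent\emph{Case A.} Here $h_0=0$ and $1<s\le2$. Put
\[
\gamma^*=\E_0\big[\xi_1^2\min\{|\xi_1|,\sqrt N\}\big],\qquad m=\max\{1,\|\gamma^*\|_s\},\qquad\gamma_0=\max\{m,\gamma^*\},
\]
and $\rho_a(H)=\min\{1,\gamma_a/H\}$. Choose $q\ge4$ such that $r:=s(1-1/q)\in(1,2)$. Constants $C$ depend only on $s$.

\medskip\noindent\emph{Case B.} Here $\xi_0\in L^{16}$ and $h_0\in L^8$. Let $\gamma_0\in L^4$ be any random variable, not necessarily $\F_0$-measurable, with
\begin{equation}\label{gB}
\gamma_0\ge1+|h_0|+\E_0[\xi_1^4+h_1^2].
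\end{equation}
Put $\rho_a(H)=\gamma_a/H$, $m=1$, $s=4$, $q=6$ and $r=s(1-1/q)=10/3$. Constants $C$ depend only on upper bounds for $\|\xi_0\|_{16}$, $\|h_0\|_8$ and $\|\gamma_0\|_4$.

\medskip
In both cases $1\le m\le\sqrt N$, $\gamma_0\ge m$, $\|\gamma_0\|_s\le Cm$ and $q/(q-1)<s$. We define $S_n$ for all $n\in\mathbf Z$ by $S_0=0$ and $S_n-S_{n-1}=\xi_n$.

Let $Z$ be standard normal, and set
\[
\cP f(z)=\E f(z+Z),\qquad u_t(z)=\Phi(z/\sqrt t)-\tfrac12,\qquad K_H(z)=(1+z^2/H^2)^{-1}.
\]
Then $\cP u_t=u_{t+1}$ and $\1_{[-H,H]}\le CHu_{H^2}'$. We also have
\begin{equation}\label{K}
K_H(z+v)\le2(1+v^2/H^2)K_H(z),\qquad|u_{H^2}^{(i)}|\le C_iH^{-i}K_H\quad(i\ge1).
\end{equation}
Covering the line by intervals of length $H$ shows that, for random variables $Y$ and $w\ge0$,
\begin{equation}\label{cover}
\sup_x\E[wK_H(Y-x)]\le C\sup_x\E[w\1_{\{|Y-x|\le H\}}].
\end{equation}

For $a\ge0$, define the random linear operators
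\begin{align*}
\cA_af&=f+\tfrac12h_af'',&\cE_af(z)&=\E_a[\cA_{a+1}f(z+\xi_{a+1})],\\
\cR_af&=\cE_af-\cA_a\cP f,&\cD_af(y)&=\cA_{a+1}f(S_{a+1}-y)-\cE_af(S_a-y).
\end{align*}
We compute $\cE_a$ from a fixed regular conditional law of $(\xi_1,h_1)$ given $\F_0$, composed with $T^a$. Thus $\cR_a$ acts pathwise, on random functions as well, and it commutes with translations and differentiation. For nonrandom $f$ and $y$, the variables $\cD_af(y)$ are martingale differences.

Let $f_t$ stand for $u_t$ or $u_t'$. Telescoping $\cA_af_{t+n-a}(S_a-y)$ over $0\le a\le n$ gives
\begin{align}
f_t(S_n-y)={}&\cA_0f_{t+n}(-y)+\sum_{j=0}^{n-1}\cD_{n-1-j}f_{t+j}(y)\nonumber\\
&+\sum_{j=0}^{n-1}\cR_{n-1-j}f_{t+j}(S_{n-1-j}-y)-\tfrac12h_nf_t''(S_n-y).\label{tel}
\end{align}
Almost surely this identity holds for all $y$, so a random $y$ may be substituted.

\begin{lemma}\label{ltay}
Let $1\le H\le4\sqrt N$, and let $k$ be the constant function $1$ or a translate of $K_H$. If $|f^{(i)}|\le H^{-i}k$ for $i=1,2,3$, then $|\cR_af|\le CH^{-2}\rho_a(H)\,k$.
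\end{lemma}

\noindent\emph{Proof.} Fix $z$. Put $\alpha(v)=f(z+v)-f(z)-vf'(z)-\frac12v^2f''(z)$ and $\beta(v)=f''(z+v)-f''(z)$. We claim that
\[
|\alpha(v)|\le CH^{-2}v^2\min\{1,|v|/H\}\,k(z),\qquad|\beta(v)|\le CH^{-3}(|v|+v^2)\,k(z).
\]
For $|v|\le H$ both bounds follow from Taylor's formula and (\ref{K}). For $|v|>H$ the second follows from (\ref{K}), and the first reduces to $|f(z+v)-f(z)|\le Cv^2H^{-2}k(z)$. This is clear for $k=1$, so let $k=K_H$. If $|z|\ge2|v|$, then $K_H\le4K_H(z)$ between $z$ and $z+v$. If $|z|<2|v|$, then $v^2H^{-2}K_H(z)\ge1/5$, while $\int|f'|\le\pi$. The claim follows.

By (\ref{h}), the terms of order at most two cancel in $\cR_af(z)$, and
\[
\cR_af(z)=\E_a\big[\alpha(\xi_{a+1})+\tfrac12h_{a+1}\beta(\xi_{a+1})\big]-\E\alpha(Z)-\tfrac12h_a\E\beta(Z).
\]
In Case A we conclude from $\E_a[\xi_{a+1}^2\min\{1,|\xi_{a+1}|/H\}]\le4\rho_a(H)$ and $1/H\le\rho_a(H)$. In Case B we conclude from (\ref{gB}).\hfill\qed

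\begin{lemma}\label{lrough}
For $m\le H\le3\sqrt N$,
\[
\sum_{n=0}^{4N}\sup_x\E K_H(S_n-x)\le CN(H/\sqrt N)^{1/2}.
\]
\end{lemma}

\noindent\emph{Proof.} Put $H'=(3H\sqrt N)^{1/2}\in[H,3\sqrt N]$ and $t=H'^2$. Take expectations in (\ref{tel}) with $f_t=u_t'$. Lemma \ref{ltay} gives
\[
\E u_t'(S_n-x)\le C(t+n)^{-1/2}+Cm\sum_{j\ge0}(t+j)^{-2}+Ct^{-3/2}.
\]
Hence $\PP(|S_n-x|\le H)\le CH'(1+n)^{-1/2}+Cm/H'$. Sum over $n$, and use $m\le H$ and (\ref{cover}).\hfill\qed

\medskip
The next lemma bounds the martingale part of (\ref{tel}) uniformly in $y$. The gain $\delta$ is what prevents a logarithmic loss later on.

\begin{lemma}\label{lfield}
Let $m\le H\le3\sqrt N$, $i\in\{1,2,3\}$ and $f=H^iu_{H^2}^{(i)}$. For nonrandom $x_a\in\mathbf R$ and $c_a\in[-1,1]$, put $F(y)=\sum_{a=0}^{4N-1}c_a\cD_af(x_a+y)$. Then, with $\delta=1/(48q)$,
\[
\Big\|\sup_y|F(y)|\Big\|_q\le C(\sqrt N/H)^{1-\delta}.
\]
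\end{lemma}

\noindent\emph{Proof.} Put $\epsilon=H/(3\sqrt N)\le1$. We shall prove, for $1\le i\le4$, that
\begin{equation}\label{Lq}
\E\int|F(y)|^q\,dy\le CH\epsilon^{-q+1/48}.
\end{equation}
This suffices, because $-HF'$ is the function $F$ with $i+1$ in place of $i$, and
\[
\sup|F|^q\le q\int|F|^{q-1}|F'|\le\frac qH\int\big(|F|^q+|HF'|^q\big).
\]

Write $\cD_af(x_a+y)=B_a(y)-\E_aB_a(y)$, where
\[
B_a(y)=\cA_{a+1}f(S_{a+1}-x_a-y)-f(S_a-x_a-y).
\]
Let $V(y)=\sum_a\E_a[B_a(y)^2]$. Rosenthal's inequality for martingales \cite[Theorem 2.12]{HH80} gives
\begin{equation}\label{ros}
\E|F(y)|^q\le C\,\E[V(y)^{q/2}]+C\sum_a\E|B_a(y)|^q.
\end{equation}
With $\eta_a=\min\{1,|\xi_{a+1}|/H\}+|h_{a+1}|/H$, we have
\begin{equation}\label{B}
\sup_y|B_a(y)|\le C\eta_a,\qquad\int B_a(y)^2dy\le CH\eta_a^2,\qquad\E\eta_a^q\le CH^{-2}.
\end{equation}
So the last sum in (\ref{ros}) has integral at most $CH\epsilon^{-2}$, which is within the bound (\ref{Lq}).

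Next put $\sigma_a^2=\E_a[\xi_{a+1}^2+h_{a+1}^2]$, $U=N^{-1}\sum_a\sigma_a^2$ and $W=\epsilon^2\sup_yV(y)$. By (\ref{B}), $W\le CU$ and $\epsilon^2\int V\le CHU$. Therefore
\[
\E\int V^{q/2}\le CH\epsilon^{-q}\,\E[UW^{q/2-1}]\le CH\epsilon^{-q}(\E W)^{1/3}.
\]
In Case A the last step holds because $U=4$. In Case B it follows from $UW^2\le CU^{8/3}W^{1/3}$, $\|U\|_4\le C$ and H\"older's inequality. It remains to show that $\E W\le C\epsilon^{1/16}$.

Let $H'=H\epsilon^{-1/2}\le3\sqrt N$ and $\ell(y)=\sum_aK_{H'}(S_a-x_a-y)$. On $\{|\xi_{a+1}|\le H'\}$, (\ref{K}) gives
\[
B_a(y)^2\le CH^{-2}(\xi_{a+1}^2+h_{a+1}^2)K_{H'}(S_a-x_a-y).
\]
By the Cauchy--Schwarz inequality,
\[
W\le\frac CN\Big(\sum_a\sigma_a^4\Big)^{1/2}(\sup\ell)^{1/2}+\frac CN\sum_a\E_a\big[(\xi_{a+1}^2+h_{a+1}^2)\1_{\{|\xi_{a+1}|>H'\}}\big].
\]
The second term has mean at most $Cm/H'\le C\epsilon^{1/2}$. For the first, note that $\ell(y+v)\ge\ell(y)/4$ when $|v|\le H'$, and that $K_{H'}*K_{H'}\le CH'K_{H'}$. Hence
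\[
\sup\ell^2\le\frac C{H'}\int\ell^2\le C\sum_{a,b}K_{H'}(S_a-S_b-x_a+x_b).
\]
Stationarity and Lemma \ref{lrough} give $\E\sup\ell^2\le CN^2\epsilon^{1/4}$. Since $\E\sigma_a^4\le C$, the first term has mean at most $C\epsilon^{1/16}$.\hfill\qed

\medskip
We shall use this lemma together with the estimate
\begin{equation}\label{sum}
\sum_{j=0}^{4N}\frac1{\sqrt{t+j}}\Big(\frac N{t+j}\Big)^{(1-\delta)/2}\le C\sqrt N,\qquad t\ge1.
\end{equation}

We come to the main concentration inequality. Let $\Lambda=\{m2^k:k\ge0\}$. For $\lambda\in\Lambda$ and $H>0$, put
\[
Q(\lambda,H)=\sum_{|n|\le2N}\sup_x\PP\big(\gamma_0\ge\lambda,\ |S_n-x|\le H\big).
\]
Since $S_n\circ T^{-n}=-S_{-n}$, this sum does not change when $\gamma_0$ is replaced by $\gamma_n$. So, given a constraint at each end of the interval, we may keep the more restrictive one. By (\ref{cover}), for $\lambda,\mu\in\Lambda$,
\begin{equation}\label{sym}
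\sum_{|n|\le2N}\sup_x\E\big[\1_{\{\gamma_0\ge\lambda,\ \gamma_n\ge\mu\}}K_H(S_n-x)\big]\le CQ(\lambda\vee\mu,H).
\end{equation}
For $H\ge m$, let $\Lambda_H=\Lambda\cap[m,H]$ in Case A and $\Lambda_H=\Lambda$ in Case B. Then
\begin{equation}\label{lev}
\rho_a(H)\le\frac2H\sum_{\mu\in\Lambda_H}\mu\,\1_{\{\gamma_a\ge\mu\}}.
\end{equation}

\begin{lemma}\label{lconc}
For all $\lambda\in\Lambda$ and $H>0$,
\[
Q(\lambda,H)\le C\sqrt N\,(H+\lambda)(m/\lambda)^r.
\]
\end{lemma}

\noindent\emph{Proof.} Put $J(\lambda,H)=H^{-1}\sum_{\mu\in\Lambda_H}\mu\,Q(\lambda\vee\mu,H)$. We first show that for $H\ge m$,
\begin{equation}\label{rec}
Q(\lambda,H)\le CH\sqrt N(m/\lambda)^r+C\sup_{H'\ge H}J(\lambda,H').
\end{equation}
Markov's inequality gives
\begin{equation}\label{triv}
Q(\lambda,H)\le5N\,\PP(\gamma_0\ge\lambda)\le CN(m/\lambda)^s,
\end{equation}
which settles the case $H\ge\sqrt N$.

Let $H<\sqrt N$, $t=H^2$ and $H_j=\sqrt{t+j}$. Fix real numbers $x_n$. Apply (\ref{tel}) with $f_t=u_t'$ and $y=S_{2N}+x_n$, and sum over $0\le n\le4N$. Multiply by $w=\1_{\{\gamma_{2N}\ge\lambda\}}$ and take expectations. We estimate the four resulting terms.

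The sum of the first terms of (\ref{tel}) is at most $C(1+|h_0|)\sqrt N$ in absolute value. For fixed $j$, the sum over $n$ of the terms with $\cD$ equals $H_j^{-1}F(S_{2N})$, with $F$ as in Lemma \ref{lfield} at scale $H_j$. By (\ref{sum}), these two groups together have $L^q$ norm at most $C\sqrt N$. As $\|w\|_{q/(q-1)}\le C(m/\lambda)^r$, they contribute at most $C\sqrt N(m/\lambda)^r$.

By Lemma \ref{ltay}, $|\cR_au'_{t+j}|\le CH_j^{-3}\rho_a(H_j)K_{H_j}$. Also $|h_nu_t'''|\le CH^{-2}\rho_n(H)K_H$. By stationarity, (\ref{sym}) and (\ref{lev}), the last two groups contribute at most
\[
C\sum_{j<4N}H_j^{-3}J(\lambda,H_j)+CH^{-2}J(\lambda,H)\le\frac CH\sup_{H'\ge H}J(\lambda,H').
\]
Since $\1_{[-H,H]}\le CHu_t'$ and the $x_n$ are arbitrary, (\ref{rec}) follows.

Now let $L\ge1$, and define
\[
\Theta=\sup\Big\{\frac{Q(\lambda,H)}{H\sqrt N(m/\lambda)^r}:\ \lambda\in\Lambda,\ H\ge L\lambda\Big\}.
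\]
This is finite by (\ref{triv}). As $Q$ increases with $H$, we have
\begin{equation}\label{mono}
Q(\mu,H)\le\Theta\sqrt N(H+L\mu)(m/\mu)^r\qquad\text{for all }\mu\in\Lambda,\ H>0.
\end{equation}
Let $H'\ge L\lambda$. Since $r>1$, (\ref{mono}) implies
\[
J(\lambda,H')\le C\Theta\sqrt N\Big(\lambda(m/\lambda)^r+\frac L{H'}\sum_{\mu\in\Lambda_{H'},\ \mu>\lambda}\mu^2(m/\mu)^r\Big).
\]
In Case A, where $r<2$, the second term in the parentheses is at most
\[
CLH'(m/H')^r\le CL^{2-r}\lambda(m/\lambda)^r.
\]
In Case B, where $r>2$, it is at most $C\lambda(m/\lambda)^r$. Insert these bounds in (\ref{rec}) for $H\ge L\lambda$. We get
\[
\Theta\le C+CL^{-\min\{1,r-1\}}\Theta,
\]
with $C$ independent of $L$. Choosing $L$ large gives $\Theta\le2C$, and (\ref{mono}) proves the lemma.\hfill\qed

\begin{lemma}\label{lmain}
In both cases,
\begin{equation}\label{two}
\sum_{n=1}^N\Delta_n\le Cm\sqrt N\qquad\text{and}\qquad\sum_{n=1}^N\sup_x\PP\big(|S_n-x|\le\gamma_0+\gamma_n\big)\le Cm\sqrt N.
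\end{equation}
\end{lemma}

\noindent\emph{Proof.} Splitting according to the dyadic size of $\gamma_0\vee\gamma_n$, we bound the second sum by $2\sum_{\lambda\in\Lambda}Q(\lambda,4\lambda)$. This is at most $Cm\sqrt N$ by Lemma \ref{lconc}.

For the first sum, put $t=m^2$, $H_l=\sqrt{t+l}$ and
\[
I_n(x)=\sum_{j=0}^{n-1}\E\big[\cR_{n-1-j}u_{t+j}(S_{n-1-j}-x)\big].
\]
We have $|\1_{\{z>0\}}-\frac12-u_t(z)|\le CK_m(z)$, $|u_{t+n}-u_n|\le Cm/\sqrt n$ and $|u_{t+n}''|\le C/n$. Taking expectations in (\ref{tel}) with $f_t=u_t$ therefore gives
\[
\Delta_n\le\sup_x|I_n(x)|+\frac{Cm}{\sqrt n}+C\sup_x\E[\rho_n(m)K_m(S_n-x)].
\]
By (\ref{sym}), (\ref{lev}) and Lemma \ref{lconc}, the last terms sum to at most
\[
\frac Cm\sum_{\mu\in\Lambda_m}\mu\,Q(\mu,m)\le Cm\sqrt N.
\]
It remains to bound $\sum_{n\le N}c_nI_n(x_n)$ for arbitrary $x_n\in\mathbf R$ and $c_n=\pm1$.

For $0\le j<n\le N$, let $k=k(n,j)=2N-(n-1-j)$, so that $N<k\le2N$. Compose the $j$-th term of $I_n$ with $T^k$. As $u_t$ is odd, we obtain
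\[
I_n(x_n)=-\sum_{j=0}^{n-1}\E\big[\cR_{2N}g_{n,j}(S_{2N})\big],\qquad g_{n,j}(y)=u_{t+j}(S_k+x_n-y).
\]
Now use (\ref{tel}) a second time:
\begin{align*}
g_{n,j}(y)={}&\cA_0u_{t+j+k}(x_n-y)+\sum_{i=0}^{k-1}\cD_{k-1-i}u_{t+i+j}(y-x_n)\\
&+\sum_{i=0}^{k-1}\cR_{k-1-i}u_{t+i+j}(S_{k-1-i}+x_n-y)-\tfrac12h_ku_{t+j}''(S_k+x_n-y).
\end{align*}
Denote the contributions of these four terms to $\sum_nc_nI_n(x_n)$ by $\Sigma_1,\dots,\Sigma_4$. Note that $i+j<3N$, and that at most $l+1\le H_l^2$ pairs $(i,j)$ satisfy $i+j=l$. For fixed $(i,j)$, different values of $n$ give different indices $k-1-i$.

\emph{The term $\Sigma_1$.} Here $N\le t+j+k\le4N$. By Lemma \ref{ltay}, each of the at most $N^2$ summands is bounded by $CN^{-3/2}\E[(1+|h_0|)\gamma_{2N}]$. Hence $|\Sigma_1|\le Cm\sqrt N$.

\emph{The term $\Sigma_2$.} Fix $(i,j)$ and put $H=H_{i+j}$. Let
\[
G(y)=\sum_nc_n\cD_{k-1-i}u_{H^2}(y-x_n),
\]
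where the sum is over those $n$ with $j<n\le N$ and $i<k(n,j)$. By Lemma \ref{lfield}, the variable $\zeta=\max_{1\le\nu\le3}H^\nu\sup|G^{(\nu)}|$ satisfies $\|\zeta\|_q\le C(\sqrt N/H)^{1-\delta}$. Lemma \ref{ltay} and H\"older's inequality give
\[
\E|\cR_{2N}G(S_{2N})|\le CH^{-3}\E[\gamma_{2N}\zeta]\le CmH^{-3}(\sqrt N/H)^{1-\delta}.
\]
Summing over $(i,j)$ and using (\ref{sum}), we get $|\Sigma_2|\le Cm\sqrt N$.

\emph{The terms $\Sigma_3$ and $\Sigma_4$.} Let $H=H_{i+j}$ and $a=k-1-i$. For $1\le\nu\le3$, Lemma \ref{ltay} bounds the $\nu$-th derivative of $y\mapsto\cR_au_{H^2}(S_a+x_n-y)$ by
\[
CH^{-\nu-2}\rho_a(H)K_H(S_a+x_n-y).
\]
We may thus apply Lemma \ref{ltay} again, now to $\cR_{2N}$. The corresponding summand of $\Sigma_3$ is at most
\[
CH^{-4}\,\E\big[\rho_{2N}(H)\rho_a(H)K_H(S_a-S_{2N}+x_n)\big].
\]
Since $|h_k|\le H\rho_k(H)$, a summand of $\Sigma_4$ obeys the same bound with $H=H_j$, $a=k$ and $H^{-3}$ in place of $H^{-4}$. Consequently $|\Sigma_3|+|\Sigma_4|\le C\sum_{l<3N}H_l^{-2}\,\Xi(H_l)$, where
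\[
\Xi(H)=\sum_{|n|\le2N}\sup_x\E\big[\rho_0(H)\rho_n(H)K_H(S_n-x)\big].
\]
By (\ref{sym}), (\ref{lev}) and Lemma \ref{lconc},
\[
\Xi(H)\le\frac{C\sqrt N}{H^2}\sum_{\mu\in\Lambda_H}\mu^2(H+\mu)(m/\mu)^r\le C\sqrt N\,H(m/H)^{r'},
\]
where $r'=\min\{r,2\}>1$. Here we used $r<2$ in Case A and $r>3$ in Case B. Hence
\[
|\Sigma_3|+|\Sigma_4|\le C\sqrt N\,m^{r'}\sum_{l\ge0}(m^2+l)^{-(1+r')/2}\le Cm\sqrt N,
\]
and the lemma is proved.\hfill\qed

\medskip\noindent\emph{Proof of Theorem \ref{th1}.} Denote by $L_N(s)$ the factor that multiplies $C_s$ in (\ref{main}). It increases with $s$, because $\xi_1^2\,d\PP$ is a probability measure. So we may assume $s\le2$ and use Case A. By (\ref{cv}) and the conditional Jensen inequality, $\|\gamma^*\|_s\le\sqrt NL_N(s)$. Moreover, $\gamma^*\ge\frac12\E_0[\xi_1^2\1_{\{|\xi_1|\ge1/2\}}]\ge3/8$. Thus $m\le3\sqrt NL_N(s)$, and Lemma \ref{lmain} gives (\ref{main}).\hfill\qed

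\section{Proof of Theorem \ref{th2}}\label{sec5}

We reduce to Case B by Gordin's martingale approximation \cite{G69}, together with the following classical argument (cf.\ Browder \cite{Br58}).

\begin{lemma}\label{lpoi}
Let $(Y_i)$ be stationary and integrable, and let $s_n=\E_0[Y_1+\dots+Y_n]$ be bounded in $L^p$, where $1<p<\infty$. Then the Ces\`aro means of $(s_n)$ have a weak limit point $g_0\in L^p(\F_0)$, and $g_0-\E_0g_1=\E_0Y_1$.
\end{lemma}

\noindent\emph{Proof.} Bounded sets of $L^p$ are relatively weakly compact. We have $s_n-\E_0[s_n\circ T]=s_1+s_n-s_{n+1}$. Average over $n$ and pass to the limit.\hfill\qed

\medskip\noindent\emph{Proof of Theorem \ref{th2}.} We may take $\sigma=1$. Lemma \ref{lpoi}, applied to $(X_i)$, gives $g_0\in L^{16}$ such that $\xi_i=X_i+g_i-g_{i-1}$ are martingale differences in $L^{16}$. Then $S_n=W_n+g_n-g_0$, and
\[
\E_0S_n^2=\E_0W_n^2+2\E_0[W_ng_n]-2g_0\E_0W_n+\E_0(g_n-g_0)^2.
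\]
The last two terms are bounded in $L^8$. By (\ref{proj}) and stationarity,
\[
2\E_0[W_n\,(s_k\circ T^n)]=\E_0\big[W_{n+k}^2-W_n^2-(W_{n+k}-W_n)^2\big]
\]
is bounded in $L^8$, uniformly in $n$ and $k$. Passing to the weak limit of Ces\`aro means in $k$, we see that $\E_0[W_ng_n]$ is bounded in $L^8$. Hence $\E_0S_n^2-n=\E_0\sum_{i\le n}(\xi_i^2-1)$ is bounded in $L^8$. A second use of Lemma \ref{lpoi} gives $h_0\in L^8(\F_0)$ satisfying (\ref{h}).

Let $\gamma_0$ be $|g_0|$ plus the right side of (\ref{gB}). We are in Case B, and
\[
|\PP(W_n\le x)-\PP(S_n\le x)|\le\PP(|S_n-x|\le\gamma_0+\gamma_n).
\]
The theorem follows from (\ref{two}).\hfill\qed

\section{Proof of Theorem \ref{th3}}\label{sec6}

By a \emph{block} we mean a finite sequence $B$ of martingale differences with unit conditional variances and moments of all orders. Place independent copies of $B$ end to end, and choose the origin uniformly within one copy. For the resulting stationary sequence, write $\Delta_n(B)$ for the Kolmogorov distance and $\beta_p(B)$ for the $p$-th absolute moment.

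As in \cite{B82,DMR22}, our blocks hide their variance in rare large jumps. The difference is that the rule for doing so must work for most positions of the origin. Given $M\ge1$ and $\kappa\ge1$, let $Z_k$ and $\zeta_k$, $k\ge1$, be independent, with $Z_k$ standard normal and
\[
\PP(\zeta_k=\kappa M)=\PP(\zeta_k=-\kappa M)=\tfrac12(\kappa M)^{-2},\qquad\PP(\zeta_k=0)=1-(\kappa M)^{-2}.
\]
In the proofs of the next two lemmas, $C$ and $c$ are absolute positive constants.

\begin{lemma}\label{lex1}
Let $p>2$. There are constants $C_p,c_0>0$ such that, for every large even $n$, some block $B$ satisfies $\beta_p(B)\le C_p$ and $\Delta_n(B)\ge c_0n^{-(p-2)/(2p-2)}$.
\end{lemma}

\noindent\emph{Proof.} Let $M=n^{1/(2p-2)}$. The constant $\kappa$ is chosen at the end, and $o(\cdot)$ refers to $n\to\infty$ with $\kappa$ fixed. The block has length $2n$. Write $Y_a=\xi_{a+1}+\dots+\xi_{a+n}$. Recursively, for $0\le a<n/2$, put $\xi_{a+n+1}=\zeta_{a+n+1}$ if $|Y_a|\le M$. In all other cases put $\xi_k=Z_k$. Continue the sequence by an independent copy of the block. The stationary sum $S_n$ then has the law of $Y_a$ with $a$ uniform on $\{0,\dots,2n-1\}$. Let $\nu$ be the sum of the laws of $Y_a$, $0\le a<n/2$.

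For these $a$, let $\mathcal G_a$ be generated by $Y_0,Z_1,\dots,Z_a$ and by $(Z_k,\zeta_k)$, $n<k\le n+a$. Then $Y_a$ is $\mathcal G_a$-measurable, and $Y_{a+1}=Y_a-Z_{a+1}+\xi_{a+n+1}$. Given $\mathcal G_a$, the last two variables are independent, and $Z_{a+1}$ is normal with variance $1-1/(n-a)$ and mean
\[
b_a=(Z_{a+1}+\dots+Z_n)/(n-a).
\]
Note that $\E b_a^2\le2/n$.

\emph{Step 1: the moment bound.} The function $G(y)=\sqrt{M^2+y^2}$ is convex and $1$-Lipschitz, and $G''\ge c/M$ on $[-6M,6M]$. Removing $\xi_{a+n+1}$ by Jensen's inequality, we find
\[
\E[G(Y_{a+1})|\mathcal G_a]\ge G(Y_a)-|b_a|+cM^{-1}\1_{\{|Y_a|\le5M\}}.
\]
Sum over $a<n/2$ and use $\E Y_{n/2}^2=n$. This gives
\begin{equation}\label{occ}
\nu([-5M,5M])\le CM\sqrt n.
\end{equation}
Hence $\beta_p(B)\le\E|Z|^p+C(\kappa M)^{p-2}M/\sqrt n=\E|Z|^p+C\kappa^{p-2}$.

\emph{Step 2: $\nu$ is not flat near zero.} Fix a smooth $\psi\ge0$ with support in $[-1,1]$ and integral $1$. Put $\psi_1(y)=\psi(y/M)$ and $\psi_2(y)=\psi(y/M-3)$. Now let $G$ vanish on $(-\infty,-M]$ and satisfy $G''=\psi_1-\psi_2$. Then $G$ is constant on $[4M,\infty)$, and $|G^{(i)}|\le CM^{2-i}$ for $0\le i\le3$.

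If $|Y_a|>M$, then $Y_{a+1}-Y_a$ is conditionally normal, with mean $-b_a$ and variance $2+O(1/n)$. If $|Y_a|\le M$, it equals $-Z_{a+1}$ except with conditional probability $(\kappa M)^{-2}$. We use Taylor's formula when $|Y_a|\le5M$. When $|Y_a|>5M$, we use that $G$ is constant within distance $M$ of $Y_a$. This yields
\begin{align*}
&\Big|\E\big[G(Y_{a+1})-G(Y_a)-\tfrac12\psi_1(Y_a)+\psi_2(Y_a)\big]\Big|\\
&\qquad\le C\,\E\big[(\kappa^{-2}+M^{-1}+M|b_a|)\1_{\{|Y_a|\le5M\}}\big]+CM^2e^{-M^2/8}.
\end{align*}
Sum over $a<n/2$. By (\ref{occ}) and the Cauchy--Schwarz inequality, the terms with $b_a$ add up to at most $CM(M\sqrt n)^{1/2}$. Since $|G|\le CM^2$ and $M=o(\sqrt n)$, we obtain
\begin{equation}\label{dbl}
\big|\tfrac12\nu(\psi_1)-\nu(\psi_2)\big|\le(C\kappa^{-2}+o(1))M\sqrt n.
\end{equation}

\emph{Step 3: the other positions of the origin.} Let $n/2\le a<2n$ and $d=\min\{a-n/2,n\}$. The last $d$ summands of $Y_a$ are standard normal and independent of the others. All conditional third absolute moments are at most $C\kappa M$, and $\|(\cP^j\psi_i)'''\|_\infty\le CMj^{-2}$. For $d\ge1$, Lindeberg's replacement therefore gives
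\[
|\E\psi_i(Y_a)-\E\psi_i(\sqrt nZ)|\le C\kappa M^2/d.
\]
The sum of these errors over $a$, including $d=0$, is at most $C\kappa M^2\log n=o(M\sqrt n)$.

Finally, $\E\psi_i(\sqrt nZ)\sim M/\sqrt{2\pi n}$ and $|\E\psi_i(S_n)-\E\psi_i(\sqrt nZ)|\le C\Delta_n(B)$. It follows that
\[
\Big|\nu(\psi_i)-\frac{M\sqrt n}{2\sqrt{2\pi}}\Big|\le Cn\Delta_n(B)+o(M\sqrt n),\qquad i=1,2.
\]
For a large absolute $\kappa$, this and (\ref{dbl}) force $\Delta_n(B)\ge c_0M/\sqrt n$, as claimed.\hfill\qed

\begin{lemma}\label{lex2}
For every $A>0$ and every sufficiently large $N$, some block $B$ satisfies $\beta_3(B)\le2$ and $\sum_{n\le N}\Delta_n(B)\ge A\sqrt N$.
\end{lemma}

\noindent\emph{Proof.} Let $M=\lfloor\epsilon\sqrt N\rfloor$, with $\epsilon>0$ small and fixed. By Donsker's theorem, the event
\[
\{|Z_{a+1}+\dots+Z_N|\le M\text{ for all }0\le a<N\}
\]
has probability bounded away from zero as $N\to\infty$. So for large $N$ it contains an event $E\in\sigma(Z_1,\dots,Z_N)$ with $\PP(E)=N/(\kappa M^3)$. The block has length $3N$. Put $\xi_k=\zeta_k$ if $E$ occurs and $N<k\le N+M^2$, and put $\xi_k=Z_k$ otherwise. Then $\beta_3(B)\le\E|Z|^3+1/3\le2$.

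Let $\psi(y)=e^{-y^2/(2M^2)}$ and
\[
\psi_j(y)=\cP^j\psi(y)=M(M^2+j)^{-1/2}e^{-y^2/(2M^2+2j)}.
\]
Continue the block by an independent copy, and set
\[
D_a=\sum_{n=1}^N\big(\E\psi(\xi_{a+1}+\dots+\xi_{a+n})-\E\psi(\sqrt nZ)\big),\qquad0\le a<3N.
\]
Since $\int|\psi'|=2$, we have $\sum_aD_a\le6N\sum_{n\le N}\Delta_n(B)$.

Compare $(\xi_k)$ with $(Z_k)$. Only the event $E$, and only the intervals $(a,a+n]$ that meet $(N,N+M^2]$, contribute to $D_a$. Thus $D_a=0$ for $a\ge N+M^2$, and always
\[
D_a\ge-\PP(E)\sum_{j=1}^N\|\psi_j\|_\infty\ge-2M\sqrt N\,\PP(E).
\]
Now let $16M^2\le a<N$. Put $Y=Z_{a+1}+\dots+Z_N$, $U_j=\zeta_{N+1}+\dots+\zeta_{N+j}$ and $\Gamma=\sum_{j=1}^{a-M^2}\psi_j$. Then
\[
D_a=\E\Big[\1_E\Big(\sum_{j=1}^{M^2}\psi(Y+U_j)+\Gamma(Y+U_{M^2})-\Gamma(Y)-\sum_{j=a-M^2+1}^a\psi_j(Y)\Big)\Big].
\]
The $U_j$ are independent of $(E,Y)$, and $|Y|\le M$ on $E$. For $j\le M^2$ we have $\PP(U_j\ne0)\le\kappa^{-2}$ and $\E|U_j|\le M/\kappa$. Comparison with $\int_0^\infty|y|t^{-3/2}e^{-y^2/(2t)}dt\le\sqrt{2\pi}$ shows that $|\Gamma'|\le CM$. In the last sum, $\psi_j\le M/\sqrt a\le1/4$. Hence, for a large absolute $\kappa$,
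\[
D_a\ge\PP(E)M^2\big(e^{-1/2}(1-\kappa^{-2})-C/\kappa-1/4\big)\ge\PP(E)M^2/4.
\]
For small $\epsilon$ we conclude that
\[
\sum_aD_a\ge\PP(E)M^2\Big(\frac{N-16M^2}4-34M\sqrt N\Big)\ge\frac{N^2}{8\kappa M}.
\]
So $\sum_{n\le N}\Delta_n(B)\ge\sqrt N/(48\kappa\epsilon)$, and it remains to take $\epsilon$ small enough.\hfill\qed

\medskip\noindent\emph{Proof of Theorem \ref{th3}.} We combine blocks $B_0,B_1,\dots$, chosen together with integers $2=N_0<N_1<\cdots$. The block $B_0$ is a single standard normal variable. Put $\pi_i=2^{-i}N_{i-1}^{-2}$ for $i\ge1$, and $\pi_0=1-\sum_{i\ge1}\pi_i$. A \emph{run of type $i$} consists of a fixed number of independent copies of $B_i$, with total length $L_i\ge N_i^2$.

Concatenate i.i.d.\ runs, where type $i$ has probability proportional to $\pi_i/L_i$, and take the stationary version. It is ergodic, being a factor of a tower of integrable height over a Bernoulli shift. Conditioning on the positions and types of the runs shows that it is a martingale difference sequence satisfying (\ref{cv}). A given index lies in a run of type $i$ with probability $\pi_i$, so $\E|\xi_1|^p=\sum_i\pi_i\beta_p(B_i)$.

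Let $i\ge1$ and $n\le N_i$. We split $\PP(S_n\le x\sqrt n)-\Phi(x)$ according to three events.
\begin{itemize}
\item The interval $[1,n]$ lies in one run of type $i$. This event contributes $\pi_i$ times the corresponding difference for $B_i$, with an error of at most $n/L_i$.
\item The interval meets only runs of types less than $i$. Given the positions and types of the runs, $S_n$ is then a sum of at most $n$ independent centered variables, one for each block met, with total variance $n$. Their third moments are bounded in terms of $B_0,\dots,B_{i-1}$. By the Berry--Esseen theorem for independent summands, the contribution is $O(n^{-1/2})$.
\item Neither of these occurs. This has probability at most $2n/L_i+n\sum_{j>i}\pi_j\le3/N_i$.
\end{itemize}
Therefore
\begin{equation}\label{glue}
\Delta_n\ge\pi_i\Delta_n(B_i)-C_i/\sqrt n,\qquad n\le N_i,
\end{equation}
where $\pi_i$ and $C_i$ are determined before $B_i$ and $N_i$ are chosen.

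For (i), take $B_i$ from Lemma \ref{lex1} with $n=N_i$. Since $(p-2)/(2p-2)<1/2$ and $c_n\to0$, we can take $N_i$ so large that (\ref{glue}) gives $\Delta_{N_i}\ge i\,c_{N_i}N_i^{-(p-2)/(2p-2)}$. For (ii), take $B_i$ and $N_i$ from Lemma \ref{lex2} with $A=(i+2C_i)/\pi_i$. Then (\ref{glue}) gives $\sum_{n\le N_i}\Delta_n\ge i\sqrt{N_i}$.\hfill\qed

\section{Proof of Theorem \ref{th4}}\label{sec7}

By scaling we may take $\sigma=\tau=1$. The variables $\xi_k=\phi_k\varepsilon_k$ are stationary martingale differences in $L^{16}$, and $\E_0\xi_1^2=\phi_1^2$. Lemma \ref{lpoi} gives $h_0\in L^8(\F_0)$ with $h_0-\E_0h_1=\phi_1^2-1$, which is (\ref{h}). Moreover,
\[
V_n-n=h_0-h_n+\sum_{k=1}^n(h_k-\E_{k-1}h_k).
\]
By the inequalities of Burkholder and Doob, both $\max_{n\le N}|S_n|$ and $\max_{n\le N}|V_n-n|$ have $L^8$ norm $O(\sqrt N)$. Hence $\PP(V_n<n/2)=O(n^{-4})$, and
\[
w=\frac2N\max_{1\le n\le N}|S_n|\cdot\max_{1\le n\le N}|V_n-n|
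\]
is bounded in $L^4$, uniformly in $N$. Let $\gamma_0$ be $w$ plus the right side of (\ref{gB}). We are in Case B, with constants independent of $N$.

Put $S_n^*=(\theta_n-\theta)\sqrt{nV_n}$. If $N/2<n\le N$ and $V_n\ge n/2$, then $S_n^*=S_n\sqrt{n/V_n}$, and
\[
|S_n^*-S_n|\le|S_n|\,|V_n-n|/n\le\gamma_0.
\]
So (\ref{two}) yields
\[
\sum_{N/2<n\le N}\sup_x\big|\PP(S_n^*\le x\sqrt n)-\Phi(x)\big|\le C\sqrt N.
\]
Summation over dyadic values of $N$ proves (\ref{reg}).\hfill\qed

\begin{thebibliography}{99}

\bibitem{BCG20} S.G. Bobkov, G.P. Chistyakov, F. G\"otze, Normal approximation for weighted sums under a second-order correlation condition, Ann. Probab. 48 (2020) 1202--1219.

\bibitem{B82} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, Ann. Probab. 10 (1982) 672--688.

\bibitem{Br58} F.E. Browder, On the iteration of transformations in noncompact minimal dynamical systems, Proc. Amer. Math. Soc. 9 (1958) 773--780.

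\bibitem{DMP24} J. Dedecker, F. Merlev\`ede, M. Peligrad, Rates in the central limit theorem for random projections of martingales, arXiv:2402.05632.

\bibitem{DMR22} J. Dedecker, F. Merlev\`ede, E. Rio, Rates of convergence in the central limit theorem for martingales in the non stationary setting, Ann. Inst. H. Poincar\'e Probab. Statist. 58 (2022) 945--966.

\bibitem{DR08} J. Dedecker, E. Rio, On mean central limit theorems for stationary sequences, Ann. Inst. H. Poincar\'e Probab. Statist. 44 (2008) 693--726.

\bibitem{EO07} M. El Machkouri, L. Ouchti, Exact convergence rates in the central limit theorem for a class of martingales, Bernoulli 13 (2007) 981--999.

\bibitem{F15} X. Fan, Deviation inequalities for martingales with applications to linear regressions and weak invariance principles, arXiv:1504.03667.

\bibitem{G69} M.I. Gordin, The central limit theorem for stationary processes, Soviet Math. Dokl. 10 (1969) 1174--1176.

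\bibitem{HJ88} E. Haeusler, K. Joos, A nonuniform bound on the rate of convergence in the martingale central limit theorem, Ann. Probab. 16 (1988) 1699--1720.

\bibitem{HH80} P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

\bibitem{HB70} C.C. Heyde, B.M. Brown, On the departure from normality of a certain class of martingales, Ann. Math. Statist. 41 (1970) 2161--2165.

\bibitem{J16} M. Jirak, Berry--Esseen theorems under weak dependence, Ann. Probab. 44 (2016) 2024--2063.

\bibitem{KS12} B. Klartag, S. Sodin, Variations on the Berry--Esseen theorem, Theory Probab. Appl. 56 (2012) 403--419.

\bibitem{LV01} E. Lesigne, D. Voln\'y, Large deviations for martingales, Stochastic Process. Appl. 96 (2001) 143--159.

\bibitem{O05} L. Ouchti, On the rate of convergence in the central limit theorem for martingale difference sequences, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005) 35--43.

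\bibitem{P75} V.V. Petrov, Sums of Independent Random Variables, Springer, Berlin, 1975.

\bibitem{R96} E. Rio, Sur le th\'eor\`eme de Berry--Esseen pour les suites faiblement d\'ependantes, Probab. Theory Related Fields 104 (1996) 255--282.

\end{thebibliography}

\end{document}
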